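\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\C}{\mathbb C}
\newcommand{\D}{\mathbb D}
\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\re}{Re}

\title{The Speed Limit of Dual Koopman Observers\\ for Stable Holomorphic Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The dual Koopman observer of Mohet, Mauroy and Winkin converges at any prescribed exponential rate, with a different gain for each rate. This paper determines how fast a single linear time-invariant observer can be. The setting is a stable holomorphic flow on the polydisc in dimension $n\geqslant2$, with rationally independent eigenvalues and a bounded holomorphic output. Mild lower bounds are assumed on the gaps between Koopman eigenvalues and on the Koopman modes of the output. For a scalar output, the dual Koopman state can then be estimated with error $O(\exp(-\kappa t^{n/(n-1)}))$ if $\kappa<\kappa_*$, but not if $\kappa>\kappa_*$. The threshold $\kappa_*$ depends only on the eigenvalues of the Jacobian matrix $J$, and equals $\det J/(4\pi)$ for a planar node. For almost every scalar output, the same threshold applies to each coordinate of the state. With $m$ outputs, the best threshold over all output maps is $m^{1/(n-1)}\kappa_*$. Finally, it is shown that no bounded Luenberger gain makes the output error decay faster than every exponential.
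\end{abstract}

\noindent\emph{Key words:} nonlinear observer design; Koopman operator; fundamental limitations; infinite-dimensional systems; Hardy space on the polydisc; interpolation by entire functions.

\section{Introduction}

The speed of convergence is one of the first specifications of a state observer. For an observable linear system in finite dimension, it is not limited. Pole placement gives any exponential rate, and a linear time-invariant (LTI) observer with a delay recovers the state exactly in finite time \citep{EK02}. The Koopman operator approach aims at bringing linear observers to nonlinear systems, so one may ask how much of this freedom survives.

Early Koopman observers require the state and the output to lie in a finite span of eigenfunctions \citep{SB16}. This hypothesis was removed by \citet{MMW25}, who estimate the state of the dual Koopman system on the Hardy space on the polydisc. For a stable holomorphic system whose modes are observable, their Theorem~22 provides, for each exponential rate, a bounded Luenberger gain that achieves it. This is the guarantee reported in the survey of \citet{Mez26}, and we know of no faster one for this class of observers. The later construction of \citet{Tan26} covers more general dynamics, but does not aim at an exponential rate.

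These results do not say whether one observer can achieve all rates at once, nor whether anything prevents convergence in finite time. The purpose of this paper is to answer both questions. We consider stable holomorphic systems in dimension $n\geqslant 2$, with simple Koopman eigenvalues and a bounded output, under two mild quantitative conditions (Assumptions 1--5 below). With a scalar output, an LTI observer of the dual Koopman state can have error
\[
O\bigl(\exp(-\kappa\, t^{n/(n-1)})\bigr)
\]
for every $\kappa$ below a threshold $\kappa_*$, and for no $\kappa$ above it (Corollary~\ref{cor:main}). If the Jacobian matrix $J$ at the equilibrium has real eigenvalues, then
\begin{equation}\label{eq:kreal}
\kappa_*=\frac{n-1}{n}\left(\frac{(n-1)!\,|\det J|}{\pi}\,\cos^n\frac{\pi}{2n}\right)^{1/(n-1)} .
\end{equation}
The threshold depends neither on the nonlinear terms nor on the sensor. For almost every scalar output, estimating a single coordinate of the state is no faster. Using $m$ outputs can multiply the threshold by $m^{1/(n-1)}$, but not by more. The fast observers are convolution filters, and we prove that they cannot be replaced by a Luenberger observer with a bounded gain.

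The proofs reduce the problem to interpolation on the Koopman spectrum, as in the moment method of \citet{FR71}. That method is usually applied to eigenvalues with summable reciprocals. Here about $r^n$ eigenvalues lie in a disc of radius $r$, which leads to entire functions of order $n$. The link between such functions and exponential systems with weights $e^{-\kappa t^p}$ is classical, see \citet{Sed98,Sed01}. Our uniqueness lemma uses standard arguments on indicators and limit sets \citep{Lev96,Aza09}, and for real eigenvalues it amounts to Carlson's theorem in a sector. Our interpolation lemma follows the $\bar\partial$ method of \citet{BT79}, with a singular weight modelled on that of \citet{BO95}. The contribution of this paper is the observer theorems, and the fact that the uniqueness and interpolation thresholds coincide on the Koopman spectrum.

Section~\ref{sec:setting} introduces the systems and the observers. The threshold is defined and related to entire functions in Section~\ref{sec:entire}. Section~\ref{sec:speed} contains the main results, Section~\ref{sec:ex} treats an example, and Section~\ref{sec:concl} lists open questions. Three technical proofs are deferred to the appendix.

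\section{Koopman modes and linear time-invariant observers}\label{sec:setting}

Throughout, $n\geqslant2$ and $p=n/(n-1)$. We write $\N=\{0,1,\dots\}$ and $\N_0^n=\N^n\setminus\{0\}$. The letters $c$ and $C$ denote positive constants that may change from line to line.

\subsection{Preliminaries on the dual Koopman system}

Consider the system
\begin{equation}\label{eq:sys}
\dot x=F(x),\qquad y=h(x)\in\C^m,\qquad x(0)=x_0\in\D^n,
\end{equation}
on the unit polydisc, with flow $\varphi^t$. Let $X=\mathbb H^2(\D^n)$ be the Hardy space, made of the holomorphic functions with square-summable Taylor coefficients. The dual Koopman state of \citet{MMW25} is the reproducing kernel of $X$ at $\varphi^t(x_0)$. To avoid complex conjugates, we identify it with the evaluation functional $\delta_{\varphi^t(x_0)}$ in the dual space $X'$. The following assumptions are in force in the whole paper.

\begin{itemize}
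\item[] \textbf{Assumption 1 (stable holomorphic flow).} The vector field $F$ is holomorphic on $\D^n$ and $F(0)=0$. The flow maps $\D^n$ into itself for all $t\geqslant0$, and into a compact subset of $\D^n$ for some $t>0$.
\item[] \textbf{Assumption 2 (simple Koopman eigenvalues).} The eigenvalues $\lambda=(\lambda_1,\dots,\lambda_n)$ of $J=F'(0)$ satisfy $k\cdot\lambda\neq0$ for all $k\in\mathbb Z^n\setminus\{0\}$.
\item[] \textbf{Assumption 3 (output map).} The components $h^{(1)},\dots,h^{(m)}$ of $h$ are bounded and holomorphic on $\D^n$, and $1,h^{(1)},\dots,h^{(m)}$ are linearly independent.
\end{itemize}

Assumption 1 holds in the setting of \citet{MMW25}. Assumption 2 is stronger than nonresonance. It expresses the simplicity of the spectrum that is used in the proof of their Theorem~22.

By the Schwarz lemma, the polydiscs $s\D^n$ with $s<1$ are forward invariant, $\varphi^t\to0$ uniformly, and $\re\lambda_j<0$. We set
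\[
\mu_j=-\lambda_j,\qquad \mu_\alpha=\alpha_1\mu_1+\dots+\alpha_n\mu_n\quad(\alpha\in\N^n).
\]
The numbers $\mu_\alpha$ are distinct, and $c|\alpha|\leqslant\re\mu_\alpha\leqslant|\mu_\alpha|\leqslant C|\alpha|$.

By Poincar\'e's theorem, a holomorphic vector field with a Hurwitz and nonresonant linear part is locally biholomorphically conjugate to that linear part \citep{Arn88}. Hence there are $\rho>0$ and a biholomorphism $\Psi$ from a neighborhood of $\rho\overline{\D}{}^n$ into $\D^n$ such that $\Psi(0)=0$ and
\[
\varphi^t(\Psi(\xi))=\Psi(e^{-\mu_1t}\xi_1,\dots,e^{-\mu_nt}\xi_n).
\]
Let $U=\Psi(\frac\rho2\D^n)$, and fix $T>0$ with $\varphi^T(\D^n)\subset U$. The principal eigenfunctions $\phi_j=e^{\mu_jT}(\Psi^{-1})_j\circ\varphi^T$ are bounded on $\D^n$. Their products $\phi_\alpha=\prod_j\phi_j^{\alpha_j}$ satisfy $\phi_\alpha(\Psi(\xi))=\xi^\alpha$.

The \emph{Koopman modes} $g_\alpha$ of $g\in X$ are defined by $g(\Psi(\xi))=\sum_\alpha g_\alpha\xi^\alpha$, and $\psi_\alpha\in X'$ is the functional $g\mapsto g_\alpha$. The modes $h_\alpha$ of the output are column vectors. By Assumption 3, those with $\alpha\in\N_0^n$ span $\C^m$. Cauchy's inequalities give
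\begin{equation}\label{eq:cauchy}
\|\psi_\alpha\|+|h_\alpha|\leqslant C\rho^{-|\alpha|}.
\end{equation}
Therefore, for $x_0=\Psi(\xi)\in U$, we have the absolutely convergent expansions
\begin{equation}\label{eq:modes}
\delta_{\varphi^t(x_0)}=\delta_0+\sum_{\alpha\in\N_0^n}\xi^\alpha e^{-\mu_\alpha t}\psi_\alpha,
\qquad
y(t)=h(0)+\sum_{\alpha\in\N_0^n}\xi^\alpha e^{-\mu_\alpha t}h_\alpha .
\end{equation}
No basis property of the eigenfunctions in $X$ will be needed.

\subsection{Observers and their speed}

\begin{defn}
An \emph{LTI estimator} of $g\in X$ is a signal of the form
\[
\hat g(t)=\hat g_{\rm free}(t)+\int_{[0,t]}d\Gamma(\tau)\,y(t-\tau).
\]
Here the function $\hat g_{\rm free}$ and the $\C^{1\times m}$-valued measure $\Gamma$ on $[0,\infty)$ do not depend on $x_0$, and $\int e^{-b_0\tau}d|\Gamma|(\tau)<\infty$ for some $b_0\geqslant0$. An \emph{LTI observer} is an $X'$-valued signal $\hat f(t)$ such that $\hat f(t)g$ is an LTI estimator of $g$ for each $g\in X$.
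\end{defn}

The free response carries the initial guess. The definition allows feedthrough, delays, and linear observers of any dimension with bounded input and output operators.

\begin{defn}\label{def:speed}
An estimator of $g$ has \emph{speed} $\kappa>0$ if there is $r>0$ such that, for each $x_0\in[-r,r]^n$,
\[
\hat g(t)-g(\varphi^t(x_0))=O(e^{-\kappa t^p})\qquad(t\to\infty).
\]
It is \emph{superexponential} if the same holds with $O(e^{-bt})$ for every $b>0$, on one fixed cube. An observer has speed $\kappa$ if all its estimators do.
\end{defn}

Only small real initial states are tested, and the implied constants may depend on $x_0$ and $g$. The lower bounds will be proved for this weak notion. The observers that we design converge in norm and uniformly on $\D^n$.

\subsection{Transfer functions}

The transfer function of an estimator is $G(z)=\int e^{z\tau}d\Gamma(\tau)$, for $\re z<-b_0$. Thus $z$ is the opposite of the usual Laplace variable. For $a>0$, set
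\[
w(z)=\max(\re z,0)^n,\qquad \kappa(a)=\frac{n-1}{n}(na)^{-1/(n-1)} .
\]
Then, for $t\geqslant0$,
\begin{equation}\label{eq:legendre}
\max_{b\geqslant0}\,(bt-ab^n)=\kappa(a)\,t^p,\quad\text{with the maximum at } b=(t/(na))^{1/(n-1)}.
\end{equation}
Let $\mathcal G_a$ be the space of entire functions $D$ such that $|D(z)|\leqslant C(1+|z|)^Ce^{aw(z)}$ for some $C$.

\begin{lem}\label{lem:transfer}
If an LTI estimator of $g$ is superexponential, then $G$ extends to an entire function and
\begin{equation}\label{eq:interp}
G(\mu_\alpha)h_\alpha=g_\alpha\qquad\forall\alpha\in\N_0^n .
\end{equation}
If the estimator has speed $\kappa>\kappa(a)$, then the entries of $G$ belong to $\mathcal G_a$.
\end{lem}

\begin{proof}
The error for the initial state $x$, minus the error for the initial state $0$, is
\[
e(t,x)=\int_{[0,t]}d\Gamma(\tau)\bigl(h(\varphi^{t-\tau}(x))-h(0)\bigr)-g(\varphi^t(x))+g(0).
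\]
It is holomorphic in $x$, and bounded by some $C_1e^{b_0t}$ on $\frac12\overline{\D}{}^n$. For $\alpha\in\N_0^n$, the coefficient of $\xi^\alpha$ in $e(t,\Psi(\xi))$ is
\[
e_\alpha(t)=\int_{[0,t]}e^{-\mu_\alpha(t-\tau)}d\Gamma(\tau)\,h_\alpha-e^{-\mu_\alpha t}g_\alpha .
\]

We first pass from the decay of $e$ to that of $e_\alpha$. Let $s\geqslant1$ and $0<r<1/2$, and suppose that $e(t,x)=O(e^{-\kappa t^s})$ for each $x\in[-r,r]^n$. The functions
\[
v_t=t^{-s}\log\bigl(|e(t,\cdot)|/(C_1e^{b_0t})\bigr)
\]
are plurisubharmonic, and nonpositive on $\frac12\overline{\D}{}^n$. Let $\mathfrak m_\zeta$ be the harmonic measure at $\zeta$ of the slit disc $\frac12\D\setminus[-r,r]$, or the unit mass at $\zeta$ if $\zeta$ is on the slit. Subharmonicity in each variable gives
\[
v_t(x)\leqslant\int v_t\,d(\mathfrak m_{x_1}\otimes\dots\otimes\mathfrak m_{x_n}).
\]
The product measure of $[-r,r]^n$ tends to $1$ as $x\to0$. Let $\kappa'<\kappa''<\kappa$. By Fatou's lemma, $\limsup_tv_t\leqslant-\kappa''$ on a complex neighborhood of $0$. Hartogs' lemma states that such a pointwise bound, for plurisubharmonic functions that are uniformly bounded above, holds uniformly on compact subsets up to $o(1)$ \citep{Hor90}. Cauchy's inequalities then give $e_\alpha(t)=O(e^{b_0t-\kappa't^s})$.

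For $\re z<-b_0$, we have
\[
G(z)h_\alpha=g_\alpha+(\mu_\alpha-z)\int_0^\infty e^{zt}e_\alpha(t)\,dt .
\]
For a superexponential estimator, the previous step applies with $s=1$ and every $\kappa$, so the integral is entire. Since the $h_\alpha$ span $\C^m$, the function $G$ is entire, and \eqref{eq:interp} follows. If the speed is $\kappa>\kappa(a)$, take $s=p$ and $\kappa'>\kappa(a)$. By \eqref{eq:legendre}, $t\re z\leqslant\kappa(a)t^p+aw(z)$, so the integral is $O(e^{aw(z)})$.
\end{proof}

\section{Entire functions on the Koopman spectrum}\label{sec:entire}

We now determine the growth that is needed to solve \eqref{eq:interp}.

\subsection{The critical constant}

Let $\nu$ be the image of the Lebesgue measure on $[0,\infty)^n$ under the map $v\mapsto\sum_jv_j\mu_j\in\C$. By convergence of Riemann sums,
\begin{equation}\label{eq:density}
r^{-n}\sum_{\alpha}f(\mu_\alpha/r)\longrightarrow\int f\,d\nu\qquad(r\to\infty)
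\end{equation}
for every continuous $f$ with compact support. The measure $\nu$ is homogeneous of degree $n$. In polar coordinates, $d\nu=r^{n-1}dr\,d\varrho(\theta)$, where $\varrho$ is a finite measure with compact support in $(-\pi/2,\pi/2)$. Computing $\int e^{-z}d\nu(z)$ from the definition and in polar coordinates, we obtain
\begin{equation}\label{eq:moment}
\int e^{-in\theta}d\varrho(\theta)=\frac1{(n-1)!\,\mu_1\cdots\mu_n}.
\end{equation}

\begin{defn}
A subharmonic function $u\not\equiv-\infty$ on $\C$ is \emph{$a$-admissible} if
\[
u(sz)=s^nu(z)\quad(s>0),\qquad \Delta u\geqslant2\pi\nu,\qquad u\leqslant aw .
\]
Let $a_*$ be the infimum of the numbers $a>0$ for which such a function exists, and let $\kappa_*=\kappa(a_*)$.
\end{defn}

These constants depend only on the eigenvalues of $J$. The next two propositions are proved in the appendix. The nonnegativity in the first one is what makes our upper and lower bounds meet.

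\begin{prop}\label{prop:positive}
We have $0<a_*<\infty$. For every $a>a_*$, there is a nonnegative $a$-admissible function.
\end{prop}

\begin{prop}\label{prop:value}
If the eigenvalues of $J$ are real, then $\kappa_*$ is given by \eqref{eq:kreal}. If $n=2$ and the eigenvalues are $-\sigma\pm i\omega$ with $\omega>0$, then
\[
\kappa_*=\frac{\sigma^2+\omega^2}{4\pi}\quad\text{if }\omega\leqslant\sigma,
\qquad\qquad
\kappa_*=\frac{\sigma\omega}{2\pi}\quad\text{if }\omega\geqslant\sigma .
\]
\end{prop}

For a real planar system, we thus have $\kappa_*=\det J/(4\pi)$ at a node, and also at a focus whose damping ratio is at least $1/\sqrt2$.

\subsection{Uniqueness and interpolation}

\begin{lem}\label{lem:unique}
Let $a<a_*$. If $D\in\mathcal G_a$ vanishes at all but finitely many $\mu_\alpha$, then $D\equiv0$.
\end{lem}

\begin{proof}
Suppose that $D\not\equiv0$. After division by a power of $z$, we may assume that $D(0)\neq0$. For $r\geqslant1$, the subharmonic functions $v_r(z)=r^{-n}\log|D(rz)|$ satisfy
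\[
v_r(z)\leqslant aw(z)+Cr^{-n}\log(2+r|z|),\qquad v_r(0)\geqslant-C .
\]
By the mean value inequality on discs centered at $0$, they are bounded in $L^1_{\rm loc}$. The averages $u_R=(\log R)^{-1}\int_1^Rv_r\,dr/r$ therefore have a limit point $u$ in the sense of distributions as $R\to\infty$, and $u\leqslant aw$.

The measure $\Delta v_r$ is positive and has mass at least $2\pi r^{-n}$ at $\mu_\alpha/r$, for all $\alpha$ outside a fixed finite set. So \eqref{eq:density} gives $\Delta u\geqslant2\pi\nu$, and $u$ is a subharmonic function. Finally, for $s>1$,
\[
u_R(sz)-s^nu_R(z)=\frac{s^n}{\log R}\left(\int_R^{sR}-\int_1^s\right)v_r(z)\,\frac{dr}r ,
\]
which tends to $0$ in $L^1_{\rm loc}$. Hence $u$ is $a$-admissible, contradicting $a<a_*$.
\end{proof}

Interpolation requires that the eigenvalues do not cluster exponentially fast.

\begin{itemize}
\item[] \textbf{Assumption 4 (eigenvalue gaps).} $\log|k\cdot\lambda|=o(|k|)$ as $|k|\to\infty$ in $\mathbb Z^n$.
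\end{itemize}

This holds for almost every $\lambda$ in $\R^n$ or in $\C^n$, by the Borel--Cantelli lemma. It also holds for rationally independent algebraic eigenvalues, by Liouville's inequality. For integers $1\leqslant i\leqslant q$, let
\[
A_{q,i}=\{\alpha\in\N_0^n:\ \alpha_1\equiv i \pmod q\}.
\]

\begin{lem}\label{lem:interp}
Suppose that Assumption 4 holds, and let $A=A_{q,i}$ and $a>a_*/q$. There are entire functions $G_\alpha$, $\alpha\in A$, such that $G_\alpha(\mu_\alpha)=1$, $G_\alpha(\mu_\gamma)=0$ for $\gamma\in A\setminus\{\alpha\}$, and
\[
|G_\alpha(z)|\leqslant Ce^{-c|\alpha|^n}(1+|z|)^{-2}e^{aw(z)},
\]
where $c,C>0$ do not depend on $\alpha$ or $z$.
\end{lem}

This lemma is also proved in the appendix.

\section{The speed of dual Koopman observers}\label{sec:speed}

We first bound the speed of every LTI observer, then design observers that approach the bound, and finally return to Luenberger gains. The design uses a quantitative form of the observability condition of \citet[Theorem~22]{MMW25}.

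\begin{itemize}
\item[] \textbf{Assumption 5 (observable modes).} $h_\alpha\neq0$ for all $\alpha\in\N_0^n$, and $\log|h_\alpha|=o(|\alpha|^n)$.
\end{itemize}

The words \emph{almost every output} have the following meaning, in the spirit of \citet{HSY92}. Fix $\rho_1>0$ with $\rho_1\max_j\|\phi_j\|_\infty<1$, and any bounded holomorphic map $h^0\colon\D^n\to\C^m$. Set
\begin{equation}\label{eq:random}
h=h^0+\sum_{\alpha\in\N_0^n}\rho_1^{|\alpha|}\zeta_\alpha\phi_\alpha,
\end{equation}
where the $\zeta_\alpha$ are independent and uniform in the closed unit ball of $\C^m$. A property holds for almost every output if it holds almost surely, for each choice of $\rho_1$ and $h^0$.

Almost every output satisfies Assumption 3, since any $m$ of the random modes are almost surely linearly independent. It also satisfies Assumption 5, by \eqref{eq:cauchy} and the Borel--Cantelli lemma, since $|h_\alpha|<(\rho_1/2)^{|\alpha|}$ has probability at most $4^{-|\alpha|}$.

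\subsection{Lower bounds on the estimation error}

\begin{thm}\label{thm:lower}
Suppose that Assumptions 1 and 2 hold, and let $\kappa>m^{1/(n-1)}\kappa_*$.
\begin{enumerate}
\item For every output satisfying Assumption 3, there are infinitely many $\gamma$ such that no LTI estimator of $\phi_\gamma$ has speed $\kappa$. In particular, no LTI observer has speed $\kappa$.
\item If, in addition, $m=1$ and $h_\alpha\neq0$ for all $\alpha\in\N_0^n$, this is true for every $\gamma\in\N_0^n$.
\item Let $g\in X$ be nonconstant, for instance a coordinate of the state. For almost every output, no LTI estimator of $g$ has speed $\kappa$.
\end{enumerate}
\end{thm}

\begin{proof}
Since $\kappa(a_*/m)=m^{1/(n-1)}\kappa_*$, we can fix $a<a_*/m$ with $\kappa(a)<\kappa$. Let $\mathcal M$ be the space of rows $K\in\mathcal G_a^{1\times m}$ such that $K(\mu_\alpha)h_\alpha=0$ for all but finitely many $\alpha$. We claim that infinitely many $\gamma\in\N_0^n$ satisfy
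\begin{equation}\label{eq:rigid}
K(\mu_\gamma)h_\gamma=0\qquad\forall K\in\mathcal M .
\end{equation}

This is clear if $\mathcal M=\{0\}$. Otherwise, take a maximal family $K_1,\dots,K_l$ in $\mathcal M$ that is linearly independent over the meromorphic functions. Then $l\leqslant m$, and the matrix with these rows has an $l\times l$ minor $D\not\equiv0$. We have $D\in\mathcal G_{la}$ and $la<a_*$. By Lemma~\ref{lem:unique}, $D(\mu_\gamma)\neq0$ for infinitely many $\gamma$. After discarding finitely many of them, we also have $K_j(\mu_\gamma)h_\gamma=0$ for $j=1,\dots,l$. For any $K\in\mathcal M$, Cramer's rule gives $DK=\sum_jD_jK_j$ with entire functions $D_j$. Evaluating at $\mu_\gamma$ and multiplying by $h_\gamma$ proves \eqref{eq:rigid}.

\emph{Proof of (1) and (2).} By Lemma~\ref{lem:transfer}, the transfer function $G$ of an estimator of $\phi_\gamma$ with speed $\kappa$ lies in $\mathcal M$ and satisfies $G(\mu_\gamma)h_\gamma=1$. This is impossible when \eqref{eq:rigid} holds. In case (2), Lemma~\ref{lem:unique} gives $\mathcal M=\{0\}$, so \eqref{eq:rigid} holds for every $\gamma$.

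\emph{Proof of (3).} Let $h$ be given by \eqref{eq:random}. The space $\mathcal M$ does not change when a single $\zeta_\gamma$ is modified.

Let $B_\gamma$ be the event that $\mathcal M\neq\{0\}$ and \eqref{eq:rigid} holds. Fix all $\zeta_\alpha$ with $\alpha\neq\gamma$, which fixes $\mathcal M$. If $\mathcal M\neq\{0\}$, dividing a nonzero element by a power of $z-\mu_\gamma$ yields $K\in\mathcal M$ with $K(\mu_\gamma)\neq0$. Then \eqref{eq:rigid} confines $h_\gamma$ to a hyperplane. By Fubini's theorem, $B_\gamma$ has probability zero. By the claim, the event $\mathcal M\neq\{0\}$ is the union of the $B_\gamma$. Hence $\mathcal M=\{0\}$ almost surely.

Next, choose $\gamma\in\N_0^n$ with $g_\gamma\neq0$, and again fix the other $\zeta_\alpha$. If $\mathcal M=\{0\}$, at most one $G\in\mathcal G_a^{1\times m}$ satisfies the equations \eqref{eq:interp} with $\alpha\neq\gamma$, and it does not depend on $\zeta_\gamma$. The remaining equation $G(\mu_\gamma)h_\gamma=g_\gamma$ either has no solution or confines $h_\gamma$ to an affine hyperplane. So \eqref{eq:interp} almost surely has no solution in $\mathcal G_a^{1\times m}$, and Lemma~\ref{lem:transfer} concludes.

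It remains to note that these events are Borel. Fix the growth constant, the finite set of exceptional indices and, where a quantity is required to be nonzero, a lower bound on its modulus. By Montel's theorem, the existence of a suitable $K$ or $G$ is then a closed condition on $(\zeta_\alpha)$. The events above are obtained from such conditions by countable unions and complements.
\end{proof}

\begin{rem}
Part (1) holds even when the full state is measured. It also applies when finitely many powers of $y$ are added to the output, as proposed by \citet{MMW25}, since this only changes $m$. Part (3) cannot hold for every output, as the case $y=x$ shows.
\end{rem}

\subsection{Design and convergence of a superexponential observer}

We look for an observer of the form
\begin{equation}\label{eq:observer}
\hat f(t)=\delta_0+\int_0^t\Gamma(\tau)\bigl(y(t-\tau)-h(0)\bigr)\,d\tau,
\end{equation}
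where $\Gamma(\tau)$ is a linear map from $\C^m$ to $X'$. The state estimate is obtained by applying $\hat f(t)$ to the coordinate functions.

\begin{thm}\label{thm:upper}
Suppose that Assumptions 1, 2 and 4 hold.
\begin{enumerate}
\item Let the output satisfy Assumptions 3 and 5. For every $\kappa<\kappa_*$, there is a continuous and integrable kernel $\Gamma$ such that the observer \eqref{eq:observer} satisfies
\[
\sup_{x_0\in\D^n}\bigl\|\hat f(t)-\delta_{\varphi^t(x_0)}\bigr\|_{X'}\leqslant Ce^{-\kappa t^p}\qquad\forall t\geqslant T .
\]
\item For every $m$, there is an output with $m$ components, satisfying Assumptions 3 and 5, for which this holds for every $\kappa<m^{1/(n-1)}\kappa_*$.
\end{enumerate}
\end{thm}

\begin{proof}
\textbf{Construction of the kernel.} In case (1), let $q=1$. In case (2), let $q=m$ and
\[
h^{(i)}=\sum_{\alpha\in A_{m,i}}\rho_1^{|\alpha|}\phi_\alpha,\qquad i=1,\dots,m .
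\]
For $\alpha\in A_{m,i}$, the mode $h_\alpha$ is then $\rho_1^{|\alpha|}$ times the $i$th unit vector, so Assumptions 3 and 5 hold.

Choose $a>a_*/q$ with $\kappa(a)>\kappa$. For each $\alpha\in\N_0^n$, take $G_\alpha$ from Lemma~\ref{lem:interp}, applied to the class $A_{q,i}$ that contains $\alpha$. In both cases, $G_\alpha(\mu_\gamma)\,h_\alpha^*h_\gamma=0$ for all $\gamma\in\N_0^n\setminus\{\alpha\}$. Define
\[
G(z)v=\sum_{\alpha\in\N_0^n}G_\alpha(z)\,\frac{h_\alpha^*v}{|h_\alpha|^2}\,\psi_\alpha,\qquad v\in\C^m .
\]
By \eqref{eq:cauchy} and Assumption 5, $\|\psi_\alpha\|/|h_\alpha|\leqslant\exp(o(|\alpha|^n))$. Hence $G$ is entire and
\[
\|G(z)\|\leqslant C(1+|z|)^{-2}e^{aw(z)},\qquad G(\mu_\alpha)h_\alpha=\psi_\alpha .
\]
Set $\Gamma(t)=\frac1{2\pi}\int_\R G(b+is)e^{-(b+is)t}ds$. This function is continuous, and it does not depend on $b\in\R$ by Cauchy's theorem. Thus $\|\Gamma(t)\|\leqslant Ce^{aw(b)-bt}$ for all $b$. Letting $b\to-\infty$ shows that $\Gamma(t)=0$ for $t<0$. Using the bound at $b+1$, we get
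\begin{equation}\label{eq:M}
M(b):=\int_0^\infty\|\Gamma(t)\|e^{bt}dt\leqslant Ce^{a(b+1)^n}\qquad\forall b\geqslant0 .
\end{equation}
Fourier inversion gives $G(z)=\int_0^\infty e^{zt}\Gamma(t)\,dt$ for all $z\in\C$.

\textbf{Convergence near the origin.} Let $x_0=\Psi(\xi)\in U$. By \eqref{eq:modes}, the error is $\sum_{\alpha\in\N_0^n}\xi^\alpha e_\alpha(t)$, where
\[
e_\alpha(t)=\int_0^te^{-\mu_\alpha(t-\tau)}\Gamma(\tau)h_\alpha\,d\tau-e^{-\mu_\alpha t}\psi_\alpha
=-\int_t^\infty e^{\mu_\alpha(\tau-t)}\Gamma(\tau)h_\alpha\,d\tau .
\]
Given $b\geqslant0$, use the first expression if $\re\mu_\alpha\geqslant b$, and the second one otherwise. Either way,
\[
\|e_\alpha(t)\|\leqslant e^{-bt}\bigl(M(b)|h_\alpha|+\|\psi_\alpha\|\bigr).
\]
Since $|\xi^\alpha|\leqslant(\rho/2)^{|\alpha|}$, it follows from \eqref{eq:cauchy} that the error is at most $C(1+M(b))e^{-bt}$.

\textbf{Convergence on the polydisc.} Let $x_0\in\D^n$ and $t\geqslant T$. The error at time $t$ is the error at time $t-T$ for the initial state $\varphi^T(x_0)\in U$, plus
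\[
\int_{t-T}^t\Gamma(\tau)\bigl(y(t-\tau)-h(0)\bigr)\,d\tau .
\]
This term has norm at most $2\|h\|_\infty M(b)e^{-b(t-T)}$. By \eqref{eq:M}, the total error is at most $C\exp(a(b+1)^n-b(t-T))$, with $C$ independent of $b$, $t$ and $x_0$. For $b=(t/(na))^{1/(n-1)}$, the exponent is $-\kappa(a)t^p+O(t)$ by \eqref{eq:legendre}. Since $\kappa(a)>\kappa$, the proof is complete.
\end{proof}

Combining Theorems~\ref{thm:lower} and~\ref{thm:upper} gives our main result.

\begin{cor}\label{cor:main}
Suppose that Assumptions 1, 2 and 4 hold.
\begin{enumerate}
\item For every scalar output satisfying Assumptions 3 and 5, the supremum of the speeds of LTI observers is $\kappa_*$.
\item For almost every scalar output, and for each coordinate of the state, the supremum of the speeds of its LTI estimators is $\kappa_*$.
\item The supremum of the speeds of LTI observers, over all outputs with $m$ components satisfying Assumption 3, is $m^{1/(n-1)}\kappa_*$.
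\end{enumerate}
\end{cor}

\subsection{Bounded Luenberger gains}

Let $L\colon\C^m\to X'$ be any linear map, and let $\hat x_0\in\D^n$ be an initial guess. The observer of \citet{MMW25} adds the term $L(\hat y-y)$ to the dual Koopman dynamics, where $\hat y(t)=\hat f(t)h$. In mild form, for bounded $g\in X$, it reads
\begin{equation}\label{eq:luen}
\hat f(t)g=g(\varphi^t(\hat x_0))+\int_0^t\bigl[L(\hat y(\tau)-y(\tau))\bigr](g\circ\varphi^{t-\tau})\,d\tau .
\end{equation}
Their gains move finitely many eigenvalues. The next theorem shows that acting on all modes does not make this observer superexponential.

\begin{thm}\label{thm:luen}
Suppose that Assumptions 1--3 hold and that $h_\alpha\neq0$ for all $\alpha\in\N_0^n$. For every $L$ and $\hat x_0$, at least one component of the output estimate $\hat y$ of \eqref{eq:luen} is not superexponential.
\end{thm}

\begin{proof}
Define the $m\times m$ matrix $\ell(t)$ by $\ell(t)v=(Lv)(h\circ\varphi^t)$. Since $h$ is bounded, $t\mapsto h\circ\varphi^t$ is bounded and weakly continuous in $X^m$. So $\ell$ is bounded and continuous. Taking $g=h^{(i)}$ in \eqref{eq:luen} gives the Volterra equation
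\[
\hat y-y=h(\varphi^{\cdot}(\hat x_0))-y+\ell*(\hat y-y).
\]
Its Neumann series shows that the components of $\hat y$ are LTI estimators, with transfer matrix
\[
G=I-(I-\Lambda)^{-1},\qquad\Lambda(z)=\int_0^\infty e^{zt}\ell(t)\,dt .
\]

For $t\geqslant0$, we have $h\circ\varphi^{T+t}=\sum_{\alpha\in\N^n}h_\alpha e^{-\mu_\alpha t}\,\phi_\alpha\circ\varphi^T$, with $\|\phi_\alpha\circ\varphi^T\|_\infty\leqslant(\rho/2)^{|\alpha|}$. Hence
\[
\Lambda(z)=\int_0^Te^{zt}\ell(t)\,dt+e^{zT}\sum_{\alpha\in\N^n}\frac{R_\alpha}{\mu_\alpha-z},
\]
where $R_\alpha v=h_\alpha\,(Lv)(\phi_\alpha\circ\varphi^T)$ has rank at most one and norm at most $C2^{-|\alpha|}$. Therefore $d=\det(I-\Lambda)$ is meromorphic on $\C$, and its poles are simple and lie among the $\mu_\alpha$.

A disc of radius $r\geqslant1$ centered at $0$ contains $O(r^n)$ of the $\mu_\alpha$. So there are radii $r_k\in[2^k,2^{k+1}]$ such that the circle $|z|=r_k$ is at distance at least $cr_k^{1-n}$ from all of them. On this circle, $\log|d|\leqslant Cr_k$.

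Suppose that all components of $\hat y$ are superexponential. By Lemma~\ref{lem:transfer}, $G$ is entire and $(I-G(\mu_\alpha))h_\alpha=0$ for $\alpha\in\N_0^n$. Thus $D=\det(I-G)=1/d$ is entire. Its zeros in $\C\setminus\{0\}$ are exactly the $\mu_\alpha$ with $\alpha\in\N_0^n$, and they are simple. By Jensen's formula, the mean of $\log|D|$ on $|z|=r_k$ is $O(r_k^n)$. Since $\log|D|\geqslant-Cr_k$ there, the mean of $\log^+|D|$ is also $O(r_k^n)$. The Poisson inequality then yields $\log|D(z)|\leqslant C(1+|z|^n)$ on $\C$.

By Lindel\"of's theorem \citep[Theorem~2.10.1]{Boa54}, the zeros $z_j$ of a nonzero entire function with this growth are such that $\sum_{0<|z_j|\leqslant r}z_j^{-n}$ is bounded in $r$. On the other hand, the function $v\mapsto(\sum_jv_j\mu_j)^{-n}$ has gradient $O(|v|^{-n-1})$ on $[0,\infty)^n$. Comparing the sum with an integral gives
\[
\sum_{0<|\mu_\alpha|\leqslant r}\mu_\alpha^{-n}=\int_{1\leqslant|z|\leqslant r}z^{-n}d\nu(z)+O(1)=\frac{\log r}{(n-1)!\,\mu_1\cdots\mu_n}+O(1),
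\]
by \eqref{eq:moment}. This is unbounded, a contradiction.
\end{proof}

If $h$ is linear, the output error is a linear function of the state error. In that case, the state estimate itself is not superexponential.

\section{An example}\label{sec:ex}

The speed limit is met by a quadratic system with a linear output. Consider
\begin{equation}\label{eq:example}
\dot x_1=-x_1,\qquad\dot x_2=-\sqrt2\,x_2-\tfrac14(x_1^2+x_1x_2+x_2^2),\qquad y=x_1+x_2 .
\end{equation}
Since $\sqrt2-3/4>1/2$, the quantity $\max_j|x_j(t)|$ decays at least like $e^{-t/2}$ on $\D^2$. Moreover, $|k_1+\sqrt2k_2|\geqslant1/(|k_1|+\sqrt2|k_2|)$ for $k\in\mathbb Z^2\setminus\{0\}$. Hence Assumptions 1--4 hold.

To check Assumption 5, take $\Psi(\xi)=(\xi_1,S(\xi))$, where $S=\sum_\alpha s_\alpha\xi^\alpha$, $s_{(1,0)}=0$ and $s_{(0,1)}=1$. For $|\alpha|\geqslant2$, the dynamics gives
\[
4(\mu_\alpha-\sqrt2)\,s_\alpha=\text{coefficient of $\xi^\alpha$ in }\ \xi_1^2+\xi_1S+S^2 ,
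\]
and $0<4(\mu_\alpha-\sqrt2)\leqslant6|\alpha|$. By induction, all $s_\alpha$ are nonnegative. The right-hand side is at least $1$ if $\alpha=(2,0)$, at least $s_{\alpha-(1,0)}$ if $\alpha_1\geqslant1$, and at least $s_{\alpha-(0,1)}$ if $\alpha_1=0$. A second induction gives $s_\alpha\geqslant1/(6^{|\alpha|}|\alpha|!)$ for all $\alpha\in\N_0^2$ other than $(1,0)$. Since $h_{(1,0)}=1$ and $h_\alpha=s_\alpha$ otherwise, Assumption 5 holds.

Here $\kappa_*=\sqrt2/(4\pi)\approx0.1125$. By Theorem~\ref{thm:upper}, for every $\kappa<\kappa_*$, an LTI filter estimates the state of \eqref{eq:example} with error $O(e^{-\kappa t^2})$. Since $x_1=\phi_1$ and $x_2=y-x_1$, Theorem~\ref{thm:lower}(2) shows that neither coordinate has an LTI estimator with speed $\kappa>\kappa_*$. By Theorem~\ref{thm:luen}, no bounded Luenberger gain estimates the state superexponentially.

\section{Conclusion and perspectives}\label{sec:concl}

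Under Assumptions 1--5, the arbitrary exponential rate of the dual Koopman observer can be improved to $\exp(-\kappa t^{n/(n-1)})$, in norm and with a single LTI observer. The exponent is optimal for any finite number of outputs. The optimal constant is $\kappa_*$ for a scalar output, and $m^{1/(n-1)}\kappa_*$ for the best choice of $m$ outputs. The limit comes from the density of the Koopman spectrum, and bounded Luenberger gains cannot approach it.

Some questions remain open. For $m\geqslant2$ and almost every output, we only locate the optimal speed between $\kappa_*$ and $m^{1/(n-1)}\kappa_*$. We do not decide what happens at the threshold itself. The lower bounds do not cover time-varying gains, nonlinear readouts, or infinitely many lifted outputs. Finally, Theorem~\ref{thm:upper} is an existence result for noise-free measurements, and the numerical realization of its kernels has not been studied here.

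\section*{Appendix}

We write homogeneous functions as $u(re^{i\theta})=r^nH(\theta)$, and set $\mathcal LH=H''+n^2H$ and $\cos_+=\max(\cos,0)$. Since $\Delta u=r^{n-2}\mathcal LH$, the $a$-admissible functions correspond to the continuous $2\pi$-periodic functions $H$ such that
\begin{equation}\label{eq:adm}
\mathcal LH\geqslant2\pi\varrho,\qquad H\leqslant a\cos_+^n .
\end{equation}
The function $\cos_+^n$ is of class $C^1$. Moreover, $\mathcal L\cos_+^n$ equals $n(n-1)\cos^{n-2}$ on $(-\pi/2,\pi/2)$ and vanishes on the rest of the circle.

We will use the following comparison principle, which follows from variation of constants. If $\mathcal Lf\geqslant0$ on an interval of length at most $\pi/n$, and $f=f'=0$ at one endpoint, then $f\geqslant0$ on that interval.

\subsection*{Proof of Proposition~\ref{prop:positive}}

Integrating \eqref{eq:adm} over the circle gives $n^2a\int\cos_+^n\geqslant2\pi\int d\varrho$, so $a_*>0$. Let $H_0$ solve $\mathcal LH_0=2\pi\varrho$ on $(-\pi/2,\pi/2)$. Let $\chi_0$ be a smooth cutoff with compact support in this interval, equal to $1$ near the support of $\varrho$. For large $B$, the function $\chi_0H_0+B\cos_+^n$ satisfies \eqref{eq:adm} with $a=2B$. So $a_*<\infty$.

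Let $a>a_*$, and let $H$ be the supremum of all solutions of \eqref{eq:adm}. Locally, the first condition in \eqref{eq:adm} says that a solution, minus a fixed solution of $\mathcal Lf=2\pi\varrho$, is trigonometrically convex. This means that on short intervals it lies below the combination of $\cos n\theta$ and $\sin n\theta$ with the same endpoint values \citep{Lev96}. This property passes to bounded suprema and implies continuity. Hence $H$ satisfies \eqref{eq:adm}.

Suppose that $H(\theta)<0$ for some $\theta$. Let $(\theta_-,\theta_+)$ be the largest interval of $\R$ containing $\theta$ on which $H<a\cos_+^n$. Its length is at most $\pi/n$. Otherwise, we could add to $H$ a small multiple of one positive arch of a translate of $\cos(n\,\cdot)$, supported inside the interval and repeated periodically. This would preserve \eqref{eq:adm} and contradict maximality.

At $\theta_\pm$, the function $H$ touches $a\cos_+^n$ from below. Since $H'$ can only jump upwards, the two functions have the same derivative there. Applying the comparison principle to $H$ minus its tangent sinusoid at $\theta_\pm$, we get
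\[
0>H(\theta)\geqslant a\cos_+^{n-1}(\theta_\pm)\cos\beta_\pm,\qquad\beta_\pm=\theta_\pm+n(\theta-\theta_\pm).
\]
Thus $\cos\theta_\pm>0$ and $\cos\beta_\pm<0$. Since $\theta_+-\theta_-\leqslant\pi/2$, we may assume that both $\theta_\pm$ lie in $(-\pi/2,\pi/2)$. Now $\beta_-\geqslant\theta_-$ forces $\beta_->\pi/2$, and $\beta_+\leqslant\theta_+$ forces $\beta_+<-\pi/2$. But $\beta_--\beta_+=(n-1)(\theta_+-\theta_-)<\pi$, a contradiction. \qed

\subsection*{Proof of Proposition~\ref{prop:value}}

Let $\vartheta=\pi/(2n)$. Integrating by parts twice, we find $\int_{-\vartheta}^\vartheta\cos(n\theta)\,\mathcal LH=n(H(\vartheta)+H(-\vartheta))$. Hence \eqref{eq:adm} implies
\begin{equation}\label{eq:test}
a\geqslant a_0:=\frac{\pi}{n\cos^n\vartheta}\int_{-\vartheta}^\vartheta\cos(n\theta)\,d\varrho(\theta).
\end{equation}
In each case, we exhibit a solution of \eqref{eq:adm} with $a=a_0$. Then $a_*=a_0$, and the formulas follow from $\kappa_*=\kappa(a_0)$.

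\emph{Real eigenvalues.} By \eqref{eq:moment}, $\varrho$ is the mass $1/((n-1)!\,|\det J|)$ at $\theta=0$. So $a_0=\pi/(n!\,|\det J|\cos^n\vartheta)$. Set
\[
H(\theta)=
\begin{cases}
a_0\cos^{n-1}(\vartheta)\sin(n|\theta|+\vartheta),&|\theta|\leqslant\vartheta,\\
a_0\cos_+^n\theta,&\vartheta\leqslant|\theta|\leqslant\pi .
\end{cases}
\]
This function is $C^1$ at $\pm\vartheta$ and satisfies $\mathcal LH=0$ for $0<|\theta|<\vartheta$. Its derivative jumps at $0$ by $2na_0\cos^n\vartheta=2\pi\varrho(\{0\})$. Thus $\mathcal LH\geqslant2\pi\varrho$. The comparison principle, applied to $a_0\cos^n-H$ on $[0,\vartheta]$, gives $H\leqslant a_0\cos_+^n$.

\emph{Planar focus.} The measure $\nu$ has density $1/(2\sigma\omega)$ on the sector $|\theta|\leqslant\theta_0=\arctan(\omega/\sigma)$. So $2\pi\varrho$ has density $c_1=\pi/(\sigma\omega)$ on $[-\theta_0,\theta_0]$. Note that $\kappa(a)=1/(4a)$ for $n=2$.

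If $\omega\geqslant\sigma$, then \eqref{eq:test} gives $a_0=c_1/2$, and $H=a_0\cos_+^2$ satisfies \eqref{eq:adm}.

If $\omega<\sigma$, then $a_0=\frac{c_1}2\sin2\theta_0=\pi/(\sigma^2+\omega^2)$. Take $H=a_0\cos_+^2-f$, where
\[
f(\theta)=
\begin{cases}
\frac{a_0}2-\frac{c_1}4(1-\cos2\theta_0\cos2\theta),&|\theta|\leqslant\theta_0,\\
\frac{a_0}2(1-\sin2|\theta|),&\theta_0\leqslant|\theta|\leqslant\pi/4,\\
0,&\pi/4\leqslant|\theta|\leqslant\pi .
\end{cases}
\]
The function $f$ is $C^1$ and nonincreasing in $|\theta|$, hence nonnegative. Moreover, $\mathcal LH=2\pi\varrho$ on $|\theta|<\pi/4$, and $\mathcal LH\geqslant0$ elsewhere. \qed

\subsection*{Proof of Lemma~\ref{lem:interp}}

Choose $\epsilon>0$ with $a-4\epsilon>a_*/q$, and let $\nu_q=\nu/q$. By Proposition~\ref{prop:positive}, there is a continuous function $u$ with
\[
0\leqslant u\leqslant(a-4\epsilon)w,\qquad\Delta u\geqslant2\pi\nu_q .
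\]
Fix a sector $\Sigma=\{|\arg z|\leqslant\theta_\Sigma\}\cup\{0\}$, with $\theta_\Sigma<\pi/2$, whose interior contains all $\mu_j$. The area measure is denoted by $dm_2$.

\emph{Step 1: counting.} Let $N(z,s)$ be the number of $\gamma\in\N^n$ with $|\mu_\gamma-z|\leqslant s$. If $s\leqslant|z|$, then $\gamma_2,\dots,\gamma_n$ are $O(|z|)$. Once they are fixed, $\gamma_1$ lies in an interval of length at most $2s/|\mu_1|$. The same argument applies to volumes. So there is $C_0$ such that, for $0<s\leqslant|z|$,
\begin{equation}\label{eq:count}
\nu(\{\zeta:|\zeta-z|\leqslant s\})\leqslant C_0s|z|^{n-1},
\qquad
N(z,s)\leqslant C_0\max(s,1)|z|^{n-1}\quad\text{if }|z|\geqslant1 .
\end{equation}
Fix $\eta\in(0,1/2]$ so small that $2C_0\eta|z|^n\leqslant\epsilon w(z)$ on $\Sigma$, and that $\Sigma$ contains the disc $|z-\zeta|\leqslant\eta|\zeta|$ for every $\zeta$ in the support of $\nu$.

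\emph{Step 2: a subharmonic weight with poles at the nodes.} Let $\chi\geqslant0$ be smooth, radial about $1$, supported in $|z-1|\leqslant\eta$, and of integral $1$. Set
\[
V(z)=\log|z-1|-\int\log|z-\zeta|\,\chi(\zeta)\,dm_2(\zeta).
\]
Averaging over circles centered at $1$ gives $-\log^+(\eta/|z-1|)\leqslant V(z)\leqslant0$. In particular, $V(z/\zeta)\neq0$ implies $|z-\zeta|<\eta|\zeta|$ and $|\zeta|\leqslant2|z|$. Therefore
\begin{equation}\label{eq:V}
|V(z/\zeta)|\leqslant\log^+\frac{2\eta|z|}{|z-\zeta|}.
\end{equation}
Define
\[
P(z)=\sum_{\gamma\in A}V(z/\mu_\gamma),\qquad Q(z)=\int V(z/\zeta)\,d\nu_q(\zeta).
\]
Both functions are nonpositive and vanish outside $\Sigma$. The sum is locally finite. The function $Q$ is continuous, because the logarithmic singularity is uniformly integrable along rays. By \eqref{eq:count} and \eqref{eq:V},
\[
|Q(z)|\leqslant\int_0^{2\eta|z|}C_0s|z|^{n-1}\frac{ds}s\leqslant\epsilon w(z)\qquad(z\in\Sigma).
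\]
For an integer $B\geqslant1$, let
\[
W=u+2\epsilon w+P-Q+B\log(1+|z|^2).
\]
Then
\begin{equation}\label{eq:Wup}
W\leqslant(a-\epsilon)w+B\log(1+|z|^2).
\end{equation}

Let $k(z,\zeta)=|\zeta|^{-2}\chi(z/\zeta)$. The Laplacian of $V(\cdot/\zeta)$ is a point mass $2\pi$ at $\zeta$, minus $2\pi k(\cdot,\zeta)$. Using $\Delta u\geqslant2\pi\nu_q$, we obtain
\[
\Delta W\geqslant2\epsilon\Delta w+\frac{4B}{(1+|z|^2)^2}-2\pi E,
\qquad
E(z)=\sum_{\gamma\in A}k(z,\mu_\gamma)-\int k(z,\zeta)\,d\nu_q(\zeta).
\]
The function $E$ vanishes outside $\Sigma$ and is locally bounded above. It is the error of a Riemann sum for $v\mapsto k(z,\sum_jv_j\mu_j)$ on $[0,\infty)^n$, with cells of volume $q$. This integrand is supported in $c|z|\leqslant|v|\leqslant C|z|$, is $O(|z|^{-2})$, and has gradient $O(|z|^{-3})$. There are $O(|z|^n)$ relevant cells, of which $O(|z|^{n-1})$ meet the boundary of the orthant. So $E(z)=O(|z|^{n-3})$ as $|z|\to\infty$. Since $\Delta w\geqslant c|z|^{n-2}$ on $\Sigma$, we have $\Delta W\geqslant0$ for $B$ large enough.

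We fix such a $B$. Then $W$ is subharmonic. It is continuous away from the nodes $\mu_\gamma$, $\gamma\in A$, and $W(z)=\log|z-\mu_\gamma|+O(1)$ near each node.

\emph{Step 3: the weight around a node.} For $\alpha\in A$, let
\[
r_\alpha=\tfrac13\min\bigl(1,\ \min_{\gamma\in\N^n\setminus\{\alpha\}}|\mu_\gamma-\mu_\alpha|\bigr).
\]
If $|\mu_\gamma-\mu_\alpha|\leqslant1$, then $|\gamma-\alpha|\leqslant C|\alpha|$. So Assumption 4 gives $\log(1/r_\alpha)=o(|\alpha|)$. A point $z$ of the annulus $r_\alpha/2\leqslant|z-\mu_\alpha|\leqslant r_\alpha$ is at distance at least $r_\alpha/2$ from every node. For large $|\alpha|$, it lies in $\Sigma$, and \eqref{eq:count} and \eqref{eq:V} give
\[
|P(z)|\leqslant\int_{r_\alpha/2}^{2\eta|z|}N(z,s)\frac{ds}s
\leqslant C_0|z|^{n-1}\log\frac2{r_\alpha}+2C_0\eta|z|^n
\leqslant o(|\alpha|^n)+\epsilon w(z).
\]
Since $u\geqslant0$ and $Q\leqslant0$, we get $W\geqslant\epsilon w-o(|\alpha|^n)$ there. Consequently, for all $\alpha\in A$,
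\begin{equation}\label{eq:Wlow}
W(z)\geqslant c|\alpha|^n-C\qquad\text{for } r_\alpha/2\leqslant|z-\mu_\alpha|\leqslant r_\alpha .
\end{equation}

\emph{Step 4: the $\bar\partial$ equation.} We use the following case of \citet[Theorem~4.4.2]{Hor90}. If $W$ is subharmonic on $\C$ and $\int|f|^2e^{-2W}dm_2<\infty$, then $\bar\partial v=f$ has a solution with
\[
\int|v|^2e^{-2W}(1+|z|^2)^{-2}dm_2\leqslant\int|f|^2e^{-2W}dm_2 .
\]
Let $\chi_\alpha$ be a smooth cutoff, equal to $1$ on $|z-\mu_\alpha|\leqslant r_\alpha/2$, supported in $|z-\mu_\alpha|\leqslant r_\alpha$, and with $|\bar\partial\chi_\alpha|\leqslant C/r_\alpha$. Let $v_\alpha$ be a solution as above for $f=\bar\partial\chi_\alpha$. By \eqref{eq:Wlow}, the right-hand side is at most $Ce^{-c|\alpha|^n}$.

Near each node, $v_\alpha$ is holomorphic and $e^{-2W}$ is not integrable, so $v_\alpha$ vanishes at that node. Hence $\tilde G_\alpha=\chi_\alpha-v_\alpha$ is entire and takes the required values. By \eqref{eq:Wup}, and since $w\geqslant c|\alpha|^n-C$ on the support of $\chi_\alpha$,
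\[
\int|\tilde G_\alpha|^2e^{-2(a-\epsilon)w}(1+|z|^2)^{-2B-2}dm_2\leqslant Ce^{-c|\alpha|^n}.
\]
The mean value inequality on unit discs gives
\[
|\tilde G_\alpha(z)|\leqslant Ce^{-c|\alpha|^n}(1+|z|)^{2B+2}e^{(a-\epsilon)w(z+1)} .
\]
Finally, let $l=2B+4$ and
\[
G_\alpha(z)=\tilde G_\alpha(z)\left(\frac{e^{z-\mu_\alpha}-1}{z-\mu_\alpha}\right)^{l}.
\]
The last factor is entire and equals $1$ at $\mu_\alpha$. Its modulus is at most $C|\alpha|^l(1+|z|)^{-l}e^{l\max(\re z,0)}$. Since $n\geqslant2$, we have $(a-\epsilon)w(z+1)+l\max(\re z,0)\leqslant aw(z)+C$. The stated bound follows after decreasing $c$. \qed

\begin{thebibliography}{99}

\bibitem[Arnold(1988)]{Arn88}
Arnold, V.~I. (1988). \emph{Geometrical Methods in the Theory of Ordinary Differential Equations}, 2nd edition. Springer.

\bibitem[Azarin(2009)]{Aza09}
Azarin, V. (2009). \emph{Growth Theory of Subharmonic Functions}. Birkh\"auser.

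\bibitem[Berenstein and Taylor(1979)]{BT79}
Berenstein, C.~A. and Taylor, B.~A. (1979). A new look at interpolation theory for entire functions of one variable. \emph{Advances in Mathematics}, 33:109--143.

\bibitem[Berndtsson and Ortega-Cerd\`a(1995)]{BO95}
Berndtsson, B. and Ortega-Cerd\`a, J. (1995). On interpolation and sampling in Hilbert spaces of analytic functions. \emph{Journal f\"ur die reine und angewandte Mathematik}, 464:109--128.

\bibitem[Boas(1954)]{Boa54}
Boas, R.~P. (1954). \emph{Entire Functions}. Academic Press.

\bibitem[Engel and Kreisselmeier(2002)]{EK02}
Engel, R. and Kreisselmeier, G. (2002). A continuous-time observer which converges in finite time. \emph{IEEE Transactions on Automatic Control}, 47(7):1202--1204.

\bibitem[Fattorini and Russell(1971)]{FR71}
Fattorini, H.~O. and Russell, D.~L. (1971). Exact controllability theorems for linear parabolic equations in one space dimension. \emph{Archive for Rational Mechanics and Analysis}, 43:272--292.

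\bibitem[H\"ormander(1990)]{Hor90}
H\"ormander, L. (1990). \emph{An Introduction to Complex Analysis in Several Variables}, 3rd edition. North-Holland.

\bibitem[Hunt et~al.(1992)]{HSY92}
Hunt, B.~R., Sauer, T., and Yorke, J.~A. (1992). Prevalence: a translation-invariant ``almost every'' on infinite-dimensional spaces. \emph{Bulletin of the American Mathematical Society}, 27:217--238.

\bibitem[Levin(1996)]{Lev96}
Levin, B.~Ya. (1996). \emph{Lectures on Entire Functions}. American Mathematical Society.

\bibitem[Mezi\'c et~al.(2026)]{Mez26}
Mezi\'c, I., Cort\'es, J., Worthmann, K., Lazar, M., and Lederer, A. (2026). Koopman operator theory: fundamentals, control, and applications. arXiv:2607.01819.

\bibitem[Mohet et~al.(2025)]{MMW25}
Mohet, J., Mauroy, A., and Winkin, J.~J. (2025). A dual Koopman approach to observer design for nonlinear systems. arXiv:2503.08345.

\bibitem[Sedletskii(1998)]{Sed98}
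Sedletskii, A.~M. (1998). Approximation properties of exponential systems on the real line and the half-line. \emph{Sbornik: Mathematics}, 189(3):443--460.

\bibitem[Sedletskii(2001)]{Sed01}
Sedletskii, A.~M. (2001). A necessary condition for the uniform minimality of a system of exponentials in $L^p$ spaces on the line. \emph{Sbornik: Mathematics}, 192(11):1721--1740.

\bibitem[Surana and Banaszuk(2016)]{SB16}
Surana, A. and Banaszuk, A. (2016). Linear observer synthesis for nonlinear systems using Koopman operator framework. \emph{IFAC-PapersOnLine}, 49(18):716--723.

\bibitem[Tang(2026)]{Tan26}
Tang, W. (2026). Koopman observability of nonlinear systems and data-driven Koopman--Luenberger observer. arXiv:2609.36334.

\end{thebibliography}

\end{document}
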